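# Limits of the Search for Lyapunov Functions: Inertial ODEs Whose Worst-Case Rates No Fixed Number of Evaluations Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be $\mu$-strongly convex and $L$-smooth, with $0<\mu<L<\infty$. We consider $\ddot x+a\dot x+b\nabla^2f(x)\dot x+\nabla f(x)=0$ with constants $a>0$ and $b\ge0$, where either $b=0$ or $a+b\mu\ge2\sqrt\mu$. Convergence rates of such systems are usually found by searching for a Lyapunov function. We determine when such a search can reach the exact worst-case exponent, taken uniformly over objectives and dimensions. The Lyapunov function may depend arbitrarily on the time, the state, and all derivatives of $f$ at the current point, at the minimizer, and at $N$ further points chosen with full knowledge of $f$.

An explicit condition on $(a,b,\mu,L)$ separates two cases. In the first, quadratic objectives are the worst case and $N=0$ suffices. In the second, every such Lyapunov function misses the exact exponent by at least a constant times a negative power of $N+1$, although the loss can be made to vanish as $N\to\infty$. The ODE of Nesterov's method for strongly convex functions belongs to the second case for all $\mu<L<\infty$. For $b=0$, we also show that the exact exponent is not a semialgebraic function of the friction.

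## 1 Introduction

We study the minimization of a $\mu$-strongly convex and $L$-smooth function $f:\mathbb R^n\to\mathbb R$ by the continuous dynamical system
$$\ddot x+a\dot x+b\nabla^2f(x)\dot x+\nabla f(x)=0.\tag{1.1}$$
Throughout the paper, the coefficients are constant and
$$0<\mu<L<\infty,\qquad a>0,\qquad b\ge0,\qquad b=0\ \text{ or }\ a+b\mu\ge2\sqrt\mu.\tag{1.2}$$

### 1.1 Continuous-Time Modeling of Momentum Methods

For $b=0$, equation (1.1) is the heavy-ball system of Polyak (1964) [1]. The choice $a=2\sqrt\mu$ gives the continuous-time limit of Nesterov's method for strongly convex functions (SC-NAG). For $b>0$, it is the Hessian-damped system of Alvarez et al. (2002) [2]. In that case, (1.2) asks that the motion on $\frac\mu2\|x\|^2$ be at least critically damped.

### 1.2 Lyapunov Analysis and Its Automation

A rate $f(x(t))-f_*=\mathrm O(\mathrm e^{-kt})$ is normally proved by exhibiting a non-increasing quantity $\mathcal E\ge \mathrm e^{kt}(f-f_*)$. Suh, Roh, and Ryu (2022) [3] and Kamijima et al. (2024) [4] derive such quantities by integration by parts. Tabei and Tanaka (2025) [5] enumerate these derivations by computer algebra. They obtain $k=\sqrt\mu$ for SC-NAG and for $(a,b)=(\sqrt\mu,1/\sqrt\mu)$. Sanz-Serna and Zygalakis (2021) [6] and Moucer, Taylor, and Bach (2023) [7] use linear matrix inequalities instead. Each search is optimal only within its own family of candidates.

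When $b=0$ and no bound on $L$ is imposed, a simple candidate is enough. For SC-NAG, Aujol, Dossal, and Rondepierre (2022) [8] prove $k=\frac43\sqrt\mu$. Pasechnyuk-Vilensky and Takáč (2026) [9, Theorem 3.1] show that this is sharp over the union of all finite $L$.

### 1.3 Motivation and Research Objective

Tabei and Tanaka raise the question of whether a computed rate reflects the limits of the system or those of the search, and they propose enlarging the search. We ask whether any enlargement can be exact.

Let $k_*$ be the exact worst-case exponent of (1.1), and let $k_{\mathrm Q}$ be the worst-case exponent over quadratic objectives. Let $k_N$ be the supremum of the exponents proved by Lyapunov functions that inspect $f$ near the current point, the minimizer, and $N$ other points. Section 2 gives the precise definitions. No algebraic form or regularity is required of these functions, and those of [3–8] have $N=0$.

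Table 1 lists the results. Condition (C) is an explicit inequality in the parameters, stated in Section 2.2.

**Table 1.** Main results, all under (1.2).

| Statement | Continuous dynamical system | Result |
|---|---|---|
| Theorem 1 | (1.1), when (C) fails | $k_0=k_*=k_{\mathrm Q}$ |
| **Theorem 2** | (1.1), when (C) holds | $k_N\le k_*-c(N+1)^{-\gamma}$ for all $N$, and $k_N\to k_*<k_{\mathrm Q}$ |
| Corollary 1 | $\ddot x+2\sqrt\mu\dot x+\nabla f=0$ | $\frac43\sqrt\mu<k_N<k_*<2\sqrt\mu$ for all $N$ |
| Corollary 1 | $\ddot x+\sqrt\mu\dot x+\frac1{\sqrt\mu}\nabla^2f\dot x+\nabla f=0$ | $k_0=k_*=2\sqrt\mu$ |
| Theorem 3 | $\ddot x+a\dot x+\nabla f=0$ | $a\mapsto k_*$ is not semialgebraic |

Thus, within (1.2), a fixed number of evaluations determines the exact exponent if and only if the worst case is quadratic.

**Remark 1 (Closest earlier work).** In discrete time, Kharitenko and Scherer (2022) [10] proved that the multipliers of O'Shea, Zames, and Falb [11] give an exact stability test when the dimension is unrestricted. Pokutta and Stellato (2026) [12] and Pasechnyuk-Vilensky and Takáč (2026) [9, 13] characterized exact discrete rates through sums of planar spirals. Section 3 transcribes their duality to continuous time, and we do not claim that idea.

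The main new step is the obstruction in Section 4, which applies to Lyapunov functions of arbitrary form. It contrasts with the discrete example in [12], where the exact rate of Nesterov's method at $L/\mu=10$ is algebraic and is proved by comparing iterates at most eighteen steps apart.

### 1.4 Organization of the Paper

Section 2 fixes the definitions. Section 3 constructs nearly sharp Lyapunov functions and a worst-case trajectory. Section 4 bounds what any Lyapunov function can prove. Section 5 assembles the theorems, and Section 6 concludes.

## 2 Convergence Rates of the Continuous Dynamical Systems

### 2.1 Mathematical Preliminaries

#### 2.1.1 Notation

We normalize the minimizer and the optimal value to zero. Let $\mathcal F_n$ be the set of $f\in C^\infty(\mathbb R^n)$ with $\mu I_n\preceq\nabla^2f\preceq LI_n$, $f(0)=0$, and $\nabla f(0)=0$. Put $D=L-\mu$. The letters $c$ and $C$ denote positive constants that may change from line to line.

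With $g=\nabla f(x)$ and $v=\dot x+bg$, equation (1.1) becomes
$$\dot x=v-bg,\qquad \dot v=-av+(ab-1)g.\tag{2.1}$$
We write this as $\dot\xi=A\xi+Bg$, where $\xi=(x,v)$. We also use (2.1) with an arbitrary input $g$.

Set
$$p(s)=s^2+as,\qquad q(s)=1+bs,\qquad \chi_\lambda=p+\lambda q.$$
Let $\sigma_{\mathrm Q}>0$ be the minimum of $-\operatorname{Re}s$ over all roots $s$ of $\chi_\lambda$ with $\lambda\in[\mu,L]$. Then $k_{\mathrm Q}=2\sigma_{\mathrm Q}$.

#### 2.1.2 Terminology

**Definition 1 (Worst-case exponent).** The number $k_*$ is the supremum of those $k$ for which some $C$ satisfies
$$f(x(t))\le C\mathrm e^{-kt}\|\xi(0)\|^2$$
for all $n$, all $f\in\mathcal F_n$, all solutions, and all $t\ge0$.

Integrating (2.1) over $[t,t+1]$ gives $\|v(t)\|\le C\max_{[t,t+1]}\|x\|$. Hence $f(x(t))$ may be replaced by $\|\xi(t)\|^2$ in this definition. We have $0<k_*\le k_{\mathrm Q}$. Positivity follows from the usual energy $f+\frac12\|\dot x\|^2+\varepsilon\langle x,\dot x\rangle$, whose derivative is at most $-c\|\xi\|^2$ for small $\varepsilon>0$.

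**Definition 2 ($N$-point Lyapunov function).** Suppose that a real number $\mathcal E(f,t,\xi)$ is given for every $n$, $f\in\mathcal F_n$, $t\ge0$, and state $\xi=(x,v)$. We call $\mathcal E$ an $N$-point Lyapunov function with exponent $k$ if the following hold.

- **(L1)** $\mathcal E(f,t,\xi(t))$ is non-increasing along every solution.
- **(L2)** $\mathcal E(f,t,\xi)\ge\mathrm e^{kt}f(x)$ and $\mathcal E(f,0,\xi)\le C\|\xi\|^2$, with $C$ independent of $n$, $f$, and $\xi$.
- **(L3)** For each $(f,t,\xi)$ there are points $z_1,\dots,z_N$ such that $\mathcal E(\tilde f,t,\xi)=\mathcal E(f,t,\xi)$ whenever $\tilde f\in\mathcal F_n$ equals $f$ on a neighborhood of $\{0,x,z_1,\dots,z_N\}$.

We write $k_N$ for the supremum of these exponents.

Clearly $k_0\le k_1\le\dots\le k_*$. Condition (L3) covers every deterministic procedure that makes $N$ adaptive queries for derivatives of any order. It also covers implicitly defined points. For example, a value of the conjugate of $f$ or of a Moreau envelope costs one point.

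### 2.2 Classification of the Parameters

When $a+b\mu\ge2\sqrt\mu$, write $\chi_\mu(s)=(s+r_1)(s+r_2)$ with $0<r_1\le r_2$.

**Condition (C).** Either $b=0$ and $a<2\sqrt\mu$, or $a+b\mu\ge2\sqrt\mu$ and
$$(r_2-r_1)^2<(L-\mu)\Big(2-br_1-\frac{r_2}{r_1}\Big).$$

For $\sigma>0$, put $m_\lambda=\chi_\lambda(-\sigma)$ and $d_\lambda=\chi_\lambda'(-\sigma)$. If $\sigma<\sigma_{\mathrm Q}$ and $\lambda\in[\mu,L]$, both are positive, and $m_\lambda=\lambda-\sigma^2-\sigma d_\lambda<L$.

For $s=-\sigma+\mathrm i\omega$, write $\chi_L(s)\overline{\chi_\mu(s)}=R(\omega)-\mathrm iJ(\omega)$. Expansion gives
$$R=(m_L-\omega^2)(m_\mu-\omega^2)+d_Ld_\mu\omega^2,\qquad J=D\omega\,(a-2\sigma+b\sigma^2+b\omega^2),$$
$$R+\frac{\omega J}\sigma=\Big(1+\frac{bD}\sigma\Big)\omega^4+G(\sigma)\,\omega^2+m_Lm_\mu,\tag{2.2}$$
where
$$G(\sigma)=d_\mu^2-2m_\mu+D\Big(\frac a\sigma+b(a+b\mu)-3\Big).$$
We have $G(0+)=\infty$ and $G'=-2d_\mu-Da/\sigma^2$. When $r_1$ is defined,
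$$G(r_1)=(r_2-r_1)^2-D(2-br_1-r_2/r_1).$$

**Lemma 1.** Let $0<\sigma<\sigma_{\mathrm Q}$.

1. If (C) fails, then $G(\sigma)>0$.
2. If (C) holds, then $\sigma_{\mathrm Q}$ equals $a/2$ in its first alternative and $r_1$ in its second. Moreover, $b\sigma<1$ and $a-2\sigma+b\sigma^2>0$. In particular, $J(\omega)>0$ for $\omega>0$.

*Proof.* If (C) fails, then $\sigma<r_1$ and $G(\sigma)>G(r_1)\ge0$.

The first alternative of (C) is immediate. The second implies $br_1<1$. For $\sigma<r_1$ and $\lambda\ge\mu$, we then have $m_\lambda\ge m_\mu>0$ and $d_\lambda\ge d_\mu>0$, so $\sigma_{\mathrm Q}=r_1$. Finally, $a-2\sigma+b\sigma^2$ decreases strictly on $(0,r_1]$ to the value $(r_2-r_1)(1-br_1)\ge0$. ∎

### 2.3 Objective Functions and Affine Functions

For $f\in\mathcal F_n$, define the following functions of $x$:
$$u=\nabla f-\mu x,\qquad y=Lx-\nabla f,\qquad F=D\Big(f-\frac\mu2\|x\|^2\Big),$$
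$$h=F-\tfrac12\|u\|^2,\qquad h^*=\langle u,y\rangle-h.$$
Then $u+y=Dx$, and $\dot h=\langle u,\dot y\rangle$ along any smooth curve. The interpolation inequality of Taylor, Hendrickx, and Glineur (2017) [14] reads
$$h(x)+h^*(z)\ge\langle u(z),y(x)\rangle\qquad(x,z\in\mathbb R^n),\tag{2.3}$$
with equality for $z=x$. Taking one point to be $0$ gives $h,h^*\ge0$.

Conversely, for a convex function $\phi:\mathbb R^n\to\mathbb R$, put
$$f_\phi(x)=\frac\mu2\|x\|^2+\frac1D\min_y\Big\{\phi(y)+\frac12\|Dx-y\|^2\Big\}.$$
By the standard properties of Moreau envelopes, $f_\phi$ is $\mu$-strongly convex and $L$-smooth. The minimizer $y_\phi(x)$ is $D$-Lipschitz in $x$ and is characterized by $Dx-y_\phi(x)\in\partial\phi(y_\phi(x))$. This subgradient equals $\nabla f_\phi(x)-\mu x$.

**Lemma 2 (Approximate contact).** Let $\ell\le\phi$ be affine, and suppose that $\phi(y')\le\ell(y')+\eta$. Then, for every $x$,
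$$\|\nabla f_\phi(x)-\mu x-\nabla\ell\|\le\|Dx-\nabla\ell-y'\|+\sqrt\eta.$$

*Proof.* Put $y=y_\phi(x)$, $u=Dx-y$, and $w=Dx-\nabla\ell-y'$. Since $\phi(y')\ge\ell(y)+\langle u,y'-y\rangle$, we have $\langle u-\nabla\ell,y-y'\rangle\ge-\eta$. Substituting $y-y'=w-(u-\nabla\ell)$ gives $\|u-\nabla\ell\|^2\le\eta+\|w\|\,\|u-\nabla\ell\|$, and the claim follows. ∎

Suppose that $\phi$ vanishes near $0$. Convolve $f_\phi$ with an even smooth probability density supported in the ball of radius $\rho$, and subtract the value at $0$. For small $\rho$, the result $f_\phi^\rho$ lies in $\mathcal F_n$ and equals $\frac\mu2\|x\|^2$ near $0$. The subtracted constant does not depend on $\phi$, and $\|\nabla f_\phi^\rho-\nabla f_\phi\|\le L\rho$.

## 3 Construction of Lyapunov Functions and Worst-Case Trajectories

### 3.1 Spirals

Fix $0<\sigma<\sigma_{\mathrm Q}$, finitely many distinct frequencies $\omega_j\ge0$, and weights $\nu_j>0$. Identify $\mathbb C^{n/2}$ with $\mathbb R^n$. Put $s_j=-\sigma+\mathrm i\omega_j$, $S=\operatorname{diag}(s_j)$, and $\zeta=(\sqrt{\nu_j})_j$. The associated *spiral* is
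$$\hat x(t)=q(S)\mathrm e^{St}\zeta,\qquad \hat g(t)=-p(S)\mathrm e^{St}\zeta.$$
It solves (2.1), and we denote its state by $\hat\xi$. Following Section 2.3, set
$$\hat u=\hat g-\mu\hat x,\quad \hat y=L\hat x-\hat g,\quad \hat h(t)=-\int_t^\infty\langle\hat u,\dot{\hat y}\rangle,\quad \hat h^*=\langle\hat u,\hat y\rangle-\hat h.$$
Define the affine functions $\ell_\tau(y)=\langle\hat u(\tau),y\rangle-\hat h^*(\tau)$.

Since $\hat u=-\chi_\mu(S)\mathrm e^{St}\zeta$ and $\hat y=\chi_L(S)\mathrm e^{St}\zeta$, we obtain
$$\hat h(0)=\frac12\sum_j\nu_j\Big(-R+\frac{\omega J}\sigma\Big)(\omega_j),\qquad \hat h^*(0)=-\frac12\sum_j\nu_j\Big(R+\frac{\omega J}\sigma\Big)(\omega_j),\tag{3.1}$$
$$\hat h(t)-\ell_\tau(\hat y(t))=\mathrm e^{-\sigma(t+\tau)}\beta(t-\tau),\qquad\beta=\sum_j\nu_j\beta_{\omega_j},\tag{3.2}$$
where
$$\beta_\omega(T)=-R(\omega)\,(\cosh\sigma T-\cos\omega T)-J(\omega)\Big(\frac\omega\sigma\sinh\sigma T-\sin\omega T\Big).\tag{3.3}$$
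For $T\ne0$, the first bracket in (3.3) is positive. For $\omega>0$, the second has the sign of $T$.

### 3.2 Lyapunov Functions from Running Averages

Let $\Lambda>2\sigma$. Along a solution, put $(w_0,\theta_0)=(u(x),h^*(x))$ and
$$\dot w_j=\Lambda(w_{j-1}-w_j),\qquad\dot\theta_j=\Lambda(\theta_{j-1}-\theta_j)\qquad(1\le j\le N).\tag{3.4}$$
For coefficients $c_0,\dots,c_N\ge0$, consider
$$\Sigma=c_0h^*(x)+\sum_{j=1}^Nc_j\big(h(x)+\theta_j-\langle w_j,y(x)\rangle\big).$$
Evaluate this expression at $t=0$ on the spiral with one frequency $\omega$ of weight one, with (3.4) running since time $-\infty$. The result is
$$\hat\Sigma(\omega)=-\frac{c_0}2\Big(R+\frac{\omega J}\sigma\Big)+\sum_{j=1}^Nc_j\,\mathbb E\big[\mathrm e^{\sigma T_j}\beta_\omega(T_j)\big],$$
where $T_j$ is a sum of $j$ independent exponential variables of rate $\Lambda$. We call $\Sigma$ a *certificate of length $N$ at $\sigma$* if $\hat\Sigma(\omega)\le-c(1+\omega^4)$ for all $\omega\ge0$.

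We use the strict Kalman–Yakubovich–Popov (KYP) lemma [15]. Suppose that $\mathcal A$ has no imaginary eigenvalue. Suppose also that the Hermitian extension of a real quadratic form $\mathcal Q$ is negative at $((\mathrm i\omega-\mathcal A)^{-1}\mathcal B,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then there is a symmetric $P$ for which $2X^{\mathsf T}P(\mathcal AX+\mathcal Bu)+\mathcal Q(X,u)$ is negative definite.

**Proposition 1.** If a certificate of length $N$ exists at $\sigma\in(0,\sigma_{\mathrm Q})$ and $2\sigma\le k_*$, then $k_N>2\sigma$. Consequently, if $\bar\sigma\le\sigma_{\mathrm Q}$ and certificates exist at every $\sigma\in(0,\bar\sigma)$, then $k_*\ge2\bar\sigma$.

*Proof.* **Step 1: an invariant set.** Put
$$\psi(w)=\sup_z\{\langle w,y(z)\rangle-h(z)\}.$$
This function is closed, convex, and nonnegative. By (2.3), $\psi(u(z))=h^*(z)$ and $y(z)\in\partial\psi(u(z))$.

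Equation (3.4) forms averages, so it preserves the conditions $\theta_j\ge\psi(w_j)$. We impose these conditions from now on. They imply $\Sigma\ge0$.

**Step 2: a dissipation inequality.** Add to $\Sigma$ a small positive multiple of $F+\sum_{j\ge1}\theta_j$. On the spirals this term is $\mathrm O(1+\omega^4)$, so the bound on $\hat\Sigma$ survives.

The vector $X=(\xi,w_1,\dots,w_N)$ obeys a linear system with input $u$. Its eigenvalues are $-\Lambda$ and the roots of $\chi_\mu$, all with real part below $-\sigma$. The scalars $\Theta=(F,\theta_1,\dots,\theta_N)$ satisfy
$$\dot\Theta=H\Theta+(\text{quadratic forms in }X,u),$$
because $\dot F=D\langle u,\dot x\rangle$. Here $H$ is triangular with diagonal $0,-\Lambda,\dots,-\Lambda$.

Since $H+2\sigma$ is invertible, we can choose $\alpha$ so that
$$\mathcal Q=\Big(\frac{\mathrm d}{\mathrm dt}+2\sigma\Big)\alpha^{\mathsf T}\Theta+\Sigma$$
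contains no term in $\Theta$. On a spiral, $\Theta$ is proportional to $\mathrm e^{-2\sigma t}$, so $\mathcal Q=\Sigma$ there. Also $\|\hat u(0)\|^2\le C(1+\omega^4)$.

The KYP lemma therefore applies to the system shifted by $\sigma$. It yields $W=\langle X,(P\otimes I_n)X\rangle+\alpha^{\mathsf T}\Theta$ with
$$\dot W+2\sigma W\le-cY,\qquad|W|\le CY,\qquad Y:=\|X\|^2+\sum_{j\ge1}\theta_j.$$
The constants do not depend on $n$ or $f$. After decreasing $c$, the first inequality also holds for every $\sigma'$ near $\sigma$.

**Step 3: positivity.** Take such a $\sigma'<\sigma$. Since $2\sigma'<k_*$ and $\Lambda>2\sigma$, we have $\mathrm e^{2\sigma't}Y\to0$. Integrating, and using $\dot Y\ge-CY$, gives
$$W(0)\ge c\int_0^\infty Y\,\mathrm dt\ge c'Y(0).$$
For $f=\frac L2\|x\|^2$ we have $\psi\equiv0$. Applying the last inequality to this $f$ with $\xi=0$ shows that the coefficients $\alpha_j$ of $\theta_j$ are positive. It also shows that the quadratic part of $W$ is strongly convex in $(w_1,\dots,w_N)$.

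**Step 4: elimination of the averages.** Define
$$V(f,\xi)=\alpha_0F(x)+\min_{w_1,\dots,w_N}\Big\{\langle X,(P\otimes I_n)X\rangle+\sum_{j=1}^N\alpha_j\psi(w_j)\Big\}.\tag{3.5}$$
Then $c\|\xi\|^2\le V\le C\|\xi\|^2$. Start (3.4) at the minimizer, with $\theta_j=\psi(w_j)$. Step 2 then shows that $\mathrm e^{2\sigma't}V$ is non-increasing for some $\sigma'>\sigma$. A constant multiple of this function satisfies (L1) and (L2).

The optimality conditions in (3.5) involve subgradients $y_j\in\partial\psi(w_j)$. Put $z_j=(w_j+y_j)/D$. Since $u(z_j)+y(z_j)=w_j+y_j$, monotonicity of $\partial\psi$ forces $(w_j,y_j)=(u(z_j),y(z_j))$.

If $\tilde f$ has the same values and gradients as $f$ at $x,z_1,\dots,z_N$, the same $w_j$ satisfy the optimality conditions for $\tilde f$, with the same objective value. The problem is convex, so $V(\tilde f,\xi)=V(f,\xi)$. This proves (L3).

Finally, if $k_*<2\bar\sigma$, the first assertion at $\sigma=k_*/2$ would give $k_N>k_*$, which is impossible. ∎

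Convex conjugates were used in storage functions for discrete-time multipliers by Scherer (2022) [16]. The minimization in (3.5) removes the memory of the past.

### 3.3 The Worst-Case Spiral

**Proposition 2.** Assume (C). There is $\sigma_*\in(0,\sigma_{\mathrm Q})$ with the following properties.

1. A certificate exists at every $\sigma\in(0,\sigma_*)$, and $k_*=2\sigma_*$.
2. We have $\sigma_*\le\sigma$ whenever $\sigma\in(0,\sigma_{\mathrm Q})$ and some $\omega>0$ satisfy
$$R+\frac{\omega J}\sigma+\frac{J\sqrt{1+\omega^2/\sigma^2}}{\cosh(\pi\sigma/\omega)-1}<0.\tag{3.6}$$
3. At $\sigma=\sigma_*$ there is a spiral with $\omega_j>0$, $R(\omega_j)<0$, $\hat h(0)>0$, $\hat h^*(0)>0$, and $\beta\ge0$ on $\mathbb R$. The zero set $\mathcal Z$ of $\beta$ is a finite subset of $[0,\infty)$.

*Proof.* **Step 1: a minimax problem.** The kernel $\mathcal K(\omega,T)=\beta_\omega(T)/(\cosh\sigma T-1)$ extends continuously to $[0,\sqrt L]\times[0,\infty]$, with $\mathcal K(\omega,\infty)=-(R+\omega J/\sigma)$. The minimax theorem for probability measures on compact sets gives
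$$\mathcal V(\sigma):=\max_\nu\min_T\int\mathcal K\,\mathrm d\nu(\omega)=\min_{\nu'}\max_\omega\int\mathcal K\,\mathrm d\nu'(T).$$
This function of $\sigma$ is continuous. It is negative for small $\sigma$, by (2.2) and $G(0+)=\infty$.

**Step 2: single frequencies.** Denote the two brackets in (3.3) by $B_1$ and $B_2$. Then
$$B_2-\frac\omega\sigma B_1=\frac\omega\sigma(\cos\omega T-\mathrm e^{-\sigma T})-\sin\omega T=-\frac{\sigma^2+\omega^2}\sigma\int_0^T\mathrm e^{\sigma(t-T)}\sin\omega t\,\mathrm dt.$$
This is nonpositive for $0\le\omega T\le\pi$. For larger $T$, it is at most $\sqrt{1+\omega^2/\sigma^2}$, while $B_1\ge\cosh(\pi\sigma/\omega)-1$.

Since $J>0$, inequality (3.6) therefore implies $\beta_\omega\ge0$ on $[0,\infty)$. It also implies $R<0$, and hence $\omega<\sqrt L$. Thus (3.6) gives $\mathcal V(\sigma)\ge0$.

Inequality (3.6) holds at $\sigma=\sigma_{\mathrm Q}$ for some $\omega$:

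- In the first alternative of (C), $J=0$, and $R<0$ for $m_\mu<\omega^2<m_L$.
- In the second, $m_\mu=0$, and the left side is $G(r_1)\omega^2+\mathrm O(\omega^4)$ with $G(r_1)<0$.

By continuity, (3.6) also holds slightly below $\sigma_{\mathrm Q}$. Let $\sigma_*$ be the smallest zero of $\mathcal V$. Assertion 2 follows.

**Step 3: certificates.** Let $\sigma<\sigma_*$. Approximate an optimal $\nu'$ by a finitely supported measure on $(0,\infty)$. This gives a positive combination of finitely many functions $\omega\mapsto\beta_\omega(T)$ that is negative on $[0,\sqrt L]$.

For $j=\lceil\Lambda T\rceil$ and $\Lambda\to\infty$, the variable $T_j$ tends to $T$ in probability and $\mathbb E\,\mathrm e^{3\sigma T_j}$ stays bounded. Hence $\mathbb E[\mathrm e^{\sigma T_j}\beta_\omega(T_j)]\to\mathrm e^{\sigma T}\beta_\omega(T)$ uniformly on $[0,\sqrt L]$.

For $\omega\ge\sqrt L$ and all $T>0$, we have $\beta_\omega(T)\le-R(\omega)(\cosh\sigma T-1)$ and $R(\omega)\ge c\omega^4$. So a large $\Lambda$ gives a certificate. Proposition 1 now yields $k_*\ge2\sigma_*$.

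**Step 4: the spiral.** Let $\nu,\nu'$ be optimal at $\sigma=\sigma_*$. The function $\omega\mapsto\int\mathcal K\,\mathrm d\nu'$ is holomorphic for $|\operatorname{Im}\omega|<\sigma$, because $\mathcal K$ is locally bounded there uniformly in $T$. At $\omega=0$ it equals $-m_Lm_\mu<0$. It therefore has finitely many zeros in $[0,\sqrt L]$, and optimality forces $\nu$ to be supported on them.

An atom with $R\ge0$ has $\beta_\omega<0$ on $(0,\infty)$. Deleting all such atoms leaves a nonempty spiral with $\beta\ge0$ on $[0,\infty)$. Since now $R<0<J$ at every atom, we get $\hat h(0)>0$, and $\beta>0$ on $(-\infty,0)$. Furthermore,
$$\beta(T)=\hat h^*(0)\mathrm e^{\sigma T}+\hat h(0)\mathrm e^{-\sigma T}+\sum_j\nu_j\big(R(\omega_j)\cos\omega_jT+J(\omega_j)\sin\omega_jT\big).\tag{3.7}$$
The trigonometric sum is negative at $0$ and returns arbitrarily close to that value at arbitrarily large $T$. Hence $\hat h^*(0)>0$. Thus the analytic function $\beta$ tends to infinity, and $\mathcal Z$ is finite.

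**Step 5: realization.** Given $t_1>0$, put $\phi=\max\{0,\ \ell_\tau:0\le\tau\le t_1\}$. This function vanishes near $0$. By (3.2) and Lemma 2, $\nabla f_\phi(\hat x(t))=\hat g(t)$ on $[0,t_1]$. The solutions for $f_\phi^\rho$ starting at $\hat\xi(0)$ converge to the spiral on this interval as $\rho\to0$. Since $t_1$ is arbitrary, $k_*\le2\sigma_*$. ∎

## 4 Proposed Method for Bounding All Lyapunov Functions

Throughout this section we assume (C).

### 4.1 Exchange of Objective Functions

Let $\mathcal E$ be an $N$-point Lyapunov function with exponent $k$. Follow a solution, and at finitely many times replace the objective by another member of $\mathcal F_n$. Require the new objective to agree with the old one near the points in (L3). Such a replacement leaves $\mathcal E$ unchanged, so the concatenated trajectory satisfies
$$\frac\mu2\|x(t)\|^2\le C\mathrm e^{-kt}\|\xi(0)\|^2.\tag{4.1}$$
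We will construct concatenations that decay more slowly than the worst-case rate for a fixed objective allows. The idea of changing a function where it has not been inspected comes from the resisting oracles of Nemirovski and Yudin (1983) [17].

The case $N=0$ is simple.

**Proposition 3.** If $0<\sigma<\sigma_{\mathrm Q}$ and $R+\omega J/\sigma<0$ for some $\omega>0$, then $k_0\le2\sigma$.

*Proof.* The spiral with this frequency has $R<0$ and $\hat h,\hat h^*>0$. Since $\beta(T)=-\frac12R\,(\sigma^2+\omega^2)T^2+\mathrm O(T^3)$, we can choose $\delta>0$ with $\beta(T)>0$ for $0<|T|\le2\delta$. Put
$$\phi_j=\max\{0,\ \ell_\tau:(j-1)\delta\le\tau\le(j+2)\delta\}.$$
By Lemma 2, the spiral is a solution for $f_{\phi_j}$ on $[j\delta,(j+1)\delta]$.

Near $\hat y(j\delta)$, the maxima defining $\phi_{j-1}$ and $\phi_j$ are attained only by $\ell_\tau$ with $|\tau-j\delta|\le\delta$. Hence $f_{\phi_{j-1}}=f_{\phi_j}$ near $\hat x(j\delta)$. On any finite time interval, the functions $f_{\phi_j}^\rho$ with small $\rho$ therefore give permitted replacements. Letting $\rho\to0$ shows that the spiral satisfies (4.1). ∎

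For $N\ge1$, the Lyapunov function can inspect both the past and the future of the trajectory. We proceed as follows.

1. We take $\phi$ to be the maximum of a large pool of affine functions, and we only ever delete members.
2. We show that $\mathrm O(N+1)$ members suffice to preserve everything that is inspected.
3. We use the deletions to steer the solution with forces of size $\varepsilon$, so that it falls behind the worst-case spiral.
4. We show that the preserved members exert forces of size $\mathrm O(\varepsilon)$, and only during a small fraction of the time.

From now on, $\sigma=\sigma_*$, and we use the spiral of Proposition 2 in its fixed dimension $n$. Let $\gamma\ge2$ be the largest order of a zero of $\beta$. Constants in the estimates depend only on $a,b,\mu,L$ and this spiral.

### 4.2 Steering near the Spiral

In the moving frame $\xi=\hat\xi+\mathrm e^{St}\eta$, $g=\hat g+\mathrm e^{St}w$, equation (2.1) becomes
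$$\dot\eta=(A-S)\eta+Bw.$$
Write $\eta_x$ for the position component of $\eta$. We restrict the control $w$ by
$$\Omega(\eta,w):=\langle w,\dot{\hat x}(0)\rangle-\langle\eta_x,\dot{\hat g}(0)\rangle=0.\tag{4.2}$$
This restriction will keep the function values along the spiral unchanged to first order.

**Lemma 3 (Stabilization).** There is a linear feedback $w=K\eta$ that satisfies (4.2) and for which all eigenvalues of $A_K=A-S+BK$ have negative real parts.

*Proof.* Since $\dot{\hat x}(0)\neq0$, the solutions of (4.2) are $w=K_0\eta+w'$, with a fixed $K_0$ and arbitrary $w'\perp\dot{\hat x}(0)$. We complexify all spaces and extend the inner products bilinearly.

Suppose that the system with input $w'$ is not stabilizable. By the Hautus test [18], there are $\kappa$ with $\operatorname{Re}\kappa\ge0$ and a nonzero linear functional $\Phi$ such that $\Phi((A-S-\kappa)\eta+Bw)=0$ whenever $\Omega(\eta,w)=0$. Hence, for some scalar $\alpha$,
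$$\Phi\big((A-S-\kappa)\eta+Bw\big)=\alpha\,\Omega(\eta,w)\qquad\text{for all }\eta,w.$$
For $w=\mu\eta_x$, the argument of $\Phi$ is an invertible function of $\eta$, because $\chi_\mu$ has no root with real part at least $-\sigma$. Thus $\alpha\ne0$.

Let $s\in\{s_1,\bar s_1\}$, and let $\mathbf e$ be a corresponding eigenvector of $S$. Then $S^{\mathsf T}\mathbf e=\bar s\mathbf e$ and $\langle\mathbf e,\zeta\rangle\ne0$. Put $s'=s+\kappa$.

The exponential solution $(x,g)=(q(s'),-p(s'))\,\mathrm e^{s't}\mathbf e$ of (2.1) has an initial state $\eta$ and an initial input $w$ with $(A-S-\kappa)\eta+Bw=0$. Therefore
$$0=\Omega(\eta,w)=\bar s\,\langle\mathbf e,\zeta\rangle\big(q(s')p(\bar s)-p(s')q(\bar s)\big).$$

By Lemma 1, on the half-plane $\operatorname{Re}z\ge-\sigma$ we have $q(z)\ne0$, and
$$\operatorname{Im}\frac{p(z)}{q(z)}=\operatorname{Im}z\cdot\frac{a+2\operatorname{Re}z+b|z|^2}{|q(z)|^2}$$
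has the sign of $\operatorname{Im}z$. So $\operatorname{Im}s'$ has the sign of $\operatorname{Im}\bar s$. The two choices of $s$ give $\operatorname{Im}\kappa<-\omega_1$ and $\operatorname{Im}\kappa>\omega_1$, a contradiction. ∎

We have
$$\langle\dot{\hat u}(0),\dot{\hat y}(0)\rangle=-\sum_j\nu_j|s_j|^2R(\omega_j)>0.$$
Fix $\delta>0$ such that $\langle\dot{\hat u}(t),\dot{\hat y}(t')\rangle>0$ for all $t,t'\in[0,\delta]$. Fix also a norm $|\cdot|_\#$ in which $\mathrm e^{A_K\delta}$ has operator norm $\vartheta<1$.

For $|\eta|_\#\le\varepsilon$, the *plan* starting from $\hat\xi(0)+\eta$ is the solution of (2.1) given by
$$\bar\xi(t)=\hat\xi(t)+\mathrm e^{St}\mathrm e^{A_Kt}\eta,\qquad\bar g(t)=\hat g(t)+\mathrm e^{St}K\mathrm e^{A_Kt}\eta\qquad(0\le t\le\delta).$$
Put $\bar u=\bar g-\mu\bar x$, $\bar y=L\bar x-\bar g$, and
$$\bar\ell_t(y)=\bar h(t)+\langle\bar u(t),y-\bar y(t)\rangle.$$
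Here $\dot{\bar h}=\langle\bar u,\dot{\bar y}\rangle$, and $\bar h(0)$ is fixed by $\bar\ell_0(\hat y(0))=\hat h(0)$.

**Lemma 4.** There is a constant $M$ such that, for small $\varepsilon$, every plan and all $t,t'\in[0,\delta]$ satisfy
$$\|\bar y(t)-\hat y(t)\|\le M\varepsilon,\qquad\|\bar u(t)-\hat u(t)\|\le\tfrac M2\varepsilon\,\mathrm e^{-\sigma t},$$
$$|\bar\ell_t(\hat y(t))-\hat h(t)|\le\tfrac M2\varepsilon^2\mathrm e^{-2\sigma t},\qquad\bar\ell_{t'}(\bar y(t))\le\bar\ell_t(\bar y(t)).$$

*Proof.* The differences $\tilde u=\bar u-\hat u$ and $\tilde y=\bar y-\hat y$ are $\mathrm O(\varepsilon)$ in $C^1[0,\delta]$. By (4.2),
$$\langle\tilde u,\dot{\hat y}\rangle-\langle\dot{\hat u},\tilde y\rangle=D\big(\langle\bar g-\hat g,\dot{\hat x}\rangle-\langle\bar x-\hat x,\dot{\hat g}\rangle\big)=0.$$
Consequently,
$$\frac{\mathrm d}{\mathrm dt}\big(\bar\ell_t(\hat y(t))-\hat h(t)\big)=\langle\tilde u,\dot{\hat y}\rangle-\langle\dot{\bar u},\tilde y\rangle=-\langle\dot{\tilde u},\tilde y\rangle=\mathrm O(\varepsilon^2).$$
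Finally,
$$\partial_{t'}\bar\ell_{t'}(\bar y(t))=\langle\dot{\bar u}(t'),\bar y(t)-\bar y(t')\rangle$$
has the sign of $t-t'$, by the choice of $\delta$. ∎

### 4.3 Analysis of the Perturbed Affine Functions

Call an affine function $\ell$ a *copy with label* $\tau\in\mathbb R$ if
$$\|\nabla\ell-\hat u(\tau)\|<M\varepsilon\,\mathrm e^{-\sigma\tau},\qquad|\ell(\hat y(\tau))-\hat h(\tau)|<M\varepsilon^2\mathrm e^{-2\sigma\tau}.$$
By Lemma 4, $\bar\ell_t$ is a copy with label $t$.

Multiplying vectors by $\mathrm e^{St}$ and function values by $\mathrm e^{-2\sigma t}$ preserves the dynamics and the construction of $f_\phi$, and shifts labels by $t$. We call this transformation the *similarity*. It also defines plans on any interval $[\tau,\tau+\delta]$.

**Lemma 5.** The following hold for small $\varepsilon$ and all $t\in[0,\delta]$.

1. Let $0<r\le1$, $\varepsilon\le cr^\gamma$, and $\|y-\hat y(t)\|\le M\varepsilon$. Then $\ell(y)\le\ell_t(y)-\varepsilon$ for $\ell=0$, and for every copy whose label satisfies $\operatorname{dist}(t-\tau,\mathcal Z)\ge r$.
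2. There is $y'$ with $\|y'-\hat y(t)\|\le C\varepsilon$ such that $\ell(y')\le\ell_t(y')+C\varepsilon^2$ for $\ell=0$ and for every copy.

*Proof.* By the similarity we may take $t=0$, at the cost of bounded factors. A copy with label $\tau$ satisfies
$$\begin{aligned}\ell(y)-\ell_0(y)\le{}&-\mathrm e^{-\sigma\tau}\beta(-\tau)+\langle\hat u(\tau)-\hat u(0),y-\hat y(0)\rangle\\&+M\varepsilon\,\mathrm e^{-\sigma\tau}\|y-\hat y(\tau)\|+M\varepsilon^2\mathrm e^{-2\sigma\tau}.\end{aligned}\tag{4.3}$$
By (3.7) and the positivity of $\hat h(0)$ and $\hat h^*(0)$,
$$\mathrm e^{-\sigma\tau}\beta(-\tau)\ge c\,(1+\mathrm e^{-2\sigma\tau})\min\{1,\operatorname{dist}(-\tau,\mathcal Z)\}^\gamma.$$
If $y-\hat y(0)=\mathrm O(\varepsilon)$, the other terms in (4.3) are $\mathrm O(\varepsilon)(1+\mathrm e^{-2\sigma\tau})$. Also $\ell_0(y)\ge\hat h(0)/2$, which handles $\ell=0$. This proves assertion 1.

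For assertion 2, let $T_1=\max\mathcal Z$ and $\mathbf d=\hat y(T_1)-\hat y(0)$. Take $T\in\mathcal Z\setminus\{0\}$. The functions $\ell_{-T}$ and $\ell_0$ agree at $\hat y(0)$. Since $T_1+T\notin\mathcal Z$,
$$\ell_{-T}(\hat y(T_1))<\hat h(T_1)=\ell_0(\hat y(T_1)).$$
Hence $\langle\hat u(-T)-\hat u(0),\mathbf d\rangle<0$.

Fix $r_0>0$ so small that

- $\langle\hat u(\tau)-\hat u(0),\mathbf d\rangle\le-c$ whenever $-\tau$ is within $r_0$ of $\mathcal Z\setminus\{0\}$;
- $\beta(-\tau)\ge c\tau^2$ for $|\tau|\le r_0$, which is possible because all $R(\omega_j)<0$.

Set $y'=\hat y(0)+M_1\varepsilon\mathbf d$. For labels of the first kind, the right side of (4.3) is at most $-cM_1\varepsilon+C\varepsilon+C(1+M_1)\varepsilon^2$. This is negative for a large fixed $M_1$ and small $\varepsilon$.

For $|\tau|\le r_0$, the right side is at most $-c\tau^2+C\varepsilon|\tau|+C\varepsilon^2\le C'\varepsilon^2$. The remaining labels and $\ell=0$ are covered by the argument for assertion 1, with $r=r_0$. ∎

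### 4.4 The Deletion Procedure

**Proposition 4.** There is $c>0$ such that $k_N\le k_*-c(N+1)^{-\gamma}$ for all $N\ge0$.

*Proof.* Let $\mathcal E$ be an $N$-point Lyapunov function with exponent $k$. Put
$$r=\frac{c_1}{N+1},\qquad\varepsilon=c_2r^\gamma,\qquad\tau_j=j(\delta-c_3\varepsilon).$$
The constants $c_1,c_2,c_3\in(0,1)$ are small and independent of $N$. We choose $c_2$ so that Lemmas 4 and 5 apply, and we choose $c_1,c_3$ in Step 4.

Fix a number $j_0$ of stages. Stage $j$ occupies the time interval $[j\delta,(j+1)\delta]$. Starting from $\xi(0)=\hat\xi(0)$, we will maintain
$$\xi(j\delta)=\mathrm e^{S\tau_j}\big(\hat\xi(0)+\eta_j\big),\qquad|\eta_j|_\#\le\varepsilon.\tag{4.4}$$

**Step 1: the pool.** Call two labelled affine functions *close* if their labels, slopes, and intercepts differ by less than $\varepsilon^4\mathrm e^{-2\sigma j_0\delta}$.

By Lemma 4 and compactness, there is a finite set $\mathcal P$ of copies such that every function $\bar\ell_t$ of every plan within $[0,j_0\delta]$ is close to a member. After a small generic change of the intercepts, no $n+2$ members of $\mathcal P\cup\{0\}$ take a common value at any point.

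The residual of an inconsistent linear system is bounded away from zero. So, for small $\rho$, the following holds for every subfamily of $\mathcal P\cup\{0\}$:

> On any ball of radius $2D\rho$, at most $n+1$ members attain the maximum of the subfamily somewhere.

Every copy is negative at $0$ when $\varepsilon$ is small, because $\hat h^*(0)>0$. We take $\rho\le\varepsilon^2\mathrm e^{-\sigma j_0\delta}$ small enough that the smoothing of Section 2.3 applies to the maximum of every subfamily containing $0$.

**Step 2: the objective in stage $j$.** Given (4.4), form the plan on $[\tau_j,\tau_j+\delta]$ that starts at $\xi(j\delta)$. We use $f_j=f_{\phi_j}^\rho$, where $\phi_j$ is the maximum of
$$\mathcal A_j=\{0\}\cup\mathcal N_j\cup\mathcal U_j\cup\mathcal R_j.$$
The three families are defined as follows.

- $\mathcal N_j$ consists of the members of $\mathcal P$ close to some $\bar\ell_t$ of this plan.
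- $\mathcal U_j$ consists of all members with label at least $\tau_{j+1}-\varepsilon$.
- $\mathcal R_0$ is empty. For $j\ge1$, take the current position and the $N$ points given by (L3) for $(f_{j-1},j\delta,\xi(j\delta))$. Then $\mathcal R_j$ consists of the members of $\mathcal A_{j-1}$ that attain $\phi_{j-1}$ at $y_{\phi_{j-1}}(z)$ for some $z$ within $2\rho$ of one of these points.

Step 1 gives
$$|\mathcal R_j|\le(N+1)(n+1).\tag{4.5}$$

For $j\ge1$, we have $\mathcal N_j\cup\mathcal U_j\subset\mathcal U_{j-1}$, and hence $\mathcal A_j\subset\mathcal A_{j-1}$. For each $z$ as above, all members active at $y_{\phi_{j-1}}(z)$ are kept. The value and the subdifferential there are unchanged, so $f_{\phi_j}(z)=f_{\phi_{j-1}}(z)$.

Thus $f_j=f_{j-1}$ within distance $\rho$ of each inspected point. Both functions equal $\frac\mu2\|x\|^2$ near $0$. The replacement is therefore permitted in (4.1).

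**Step 3: the gradient along the plan.** Use the similarity to normalize $\tau_j=0$. The tolerance in Step 1 is then at most $\varepsilon^4$, and the smoothing radius is at most $\varepsilon^2$. For $t\in[0,\delta]$, choose $\ell\in\mathcal N_j$ close to $\bar\ell_t$. At points within $\mathrm O(\varepsilon)$ of $\hat y(t)$, the functions $\ell$, $\bar\ell_t$, and $\ell_t$ differ by $\mathrm O(\varepsilon^2)$.

At the point $y'$ of Lemma 5(2), we therefore have $\phi_j(y')\le\ell(y')+C\varepsilon^2$. Since $D\bar x=\bar u+\bar y$, Lemma 2 gives
$$\|\nabla f_j(\bar x(t))-\bar g(t)\|\le C\varepsilon\qquad(0\le t\le\delta).\tag{4.6}$$

Call $t$ *bad* if some member of $\mathcal U_j\cup\mathcal R_j$ has a label $\tau$ with $\operatorname{dist}(t-\tau,\mathcal Z)<r$. Because $\mathcal Z\subset[0,\infty)$, the family $\mathcal U_j$ makes only times $t>\delta-2\varepsilon-r$ bad. Each member of $\mathcal R_j$ makes a set of length at most $2r|\mathcal Z|$ bad. By (4.5), the bad times have total length at most $C(N+1)r=Cc_1$.

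At any other time, Lemma 5(1) puts all members of $\{0\}\cup\mathcal U_j\cup\mathcal R_j$ below $\ell$ at $\bar y(t)$. By the last inequality of Lemma 4, the members of $\mathcal N_j$ exceed $\ell$ there by at most $C\varepsilon^4$. Lemma 2 with $y'=\bar y(t)$ now improves the right side of (4.6) to $C\varepsilon^2$. Since $\varepsilon\le c_1$,
$$\int_0^\delta\|\nabla f_j(\bar x(t))-\bar g(t)\|\,\mathrm dt\le Cc_1\varepsilon.\tag{4.7}$$
The constant $C$ is independent of $N$, $j$, $j_0$, $c_1$, and $c_3$.

**Step 4: the delay.** The solution and the plan start from the same state, and $\nabla f_j$ is $L$-Lipschitz. By (4.7) and Gronwall's inequality, the normalized state at the end of the stage is $\mathrm e^{S\delta}(\hat\xi(0)+\eta')$ with
$$|\eta'|_\#\le(\vartheta+Cc_1)\varepsilon.$$
The next reference time is only $\delta-c_3\varepsilon$. Therefore
$$\eta_{j+1}=\mathrm e^{Sc_3\varepsilon}\big(\hat\xi(0)+\eta'\big)-\hat\xi(0),\qquad|\eta_{j+1}|_\#\le(\vartheta+Cc_1+Cc_3)\varepsilon.$$
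Choosing $c_1,c_3$ with $\vartheta+Cc_1+Cc_3\le1$ proves (4.4) at $j+1$.

Since $\hat x(0)\ne0$, (4.4) gives $\|x(j_0\delta)\|\ge c\,\mathrm e^{-\sigma_*j_0(\delta-c_3\varepsilon)}$. We compare this with (4.1) and let $j_0\to\infty$. The result is
$$k\le2\sigma_*\Big(1-\frac{c_3\varepsilon}\delta\Big)=k_*-c(N+1)^{-\gamma}.\qquad∎$$

**Remark 2.** The proof takes place in a single dimension, determined by $a,b,\mu,L$. Allowing $N$ or the constant in (L2) to depend on the dimension therefore does not remove the gap.

## 5 Results

### 5.1 Continuous Dynamical System $\ddot x+a\dot x+b\nabla^2f\dot x+\nabla f=0$

**Theorem 1 (Quadratic worst case).** Assume (1.2). If (C) fails, then $k_0=k_*=k_{\mathrm Q}$.

*Proof.* By Lemma 1 and (2.2), $\Sigma=h^*$ is a certificate of length zero at every $\sigma\in(0,\sigma_{\mathrm Q})$. Apply Proposition 1. ∎

**Theorem 2 (No fixed number of evaluations is enough).** Assume (1.2) and (C). Then $k_*<k_{\mathrm Q}$. There are $c,\gamma>0$, depending only on $a,b,\mu,L$, such that
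$$k_N\le k_*-\frac c{(N+1)^\gamma}\quad\text{for every }N\ge0,\qquad\text{while}\qquad\lim_{N\to\infty}k_N=k_*.$$
Moreover, $k_0=2\sigma_0$, where $\sigma_0$ is the unique zero in $(0,\sigma_{\mathrm Q})$ of
$$G_0(\sigma)=G(\sigma)+2\sqrt{(1+bD/\sigma)\,m_Lm_\mu}.$$

*Proof.* Proposition 2 gives $k_*<k_{\mathrm Q}$, and Proposition 4 gives the gap. A certificate exists at every $\sigma<\sigma_*$, so Proposition 1 gives the limit.

The function $G_0$ decreases strictly from $+\infty$. By (2.2), $R+\omega J/\sigma$ is everywhere positive if $G_0>0$, and it is negative somewhere exactly when $G_0<0$. Since the worst-case spiral has $\hat h^*(0)>0$, formula (3.1) gives $G_0(\sigma_*)<0$. Thus $\sigma_0$ exists and $\sigma_0<\sigma_*$.

For $\sigma<\sigma_0$, the certificate $\Sigma=h^*$ gives $k_0>2\sigma$. For $\sigma_0<\sigma<\sigma_{\mathrm Q}$, Proposition 3 gives $k_0\le2\sigma$. ∎

The certificate $\Sigma=h^*$ is of the classical Popov type. It produces a quadratic form plus a multiple of $f$. Theorems 1 and 2 show that its exponent cannot be improved by any expression in the state and the derivatives of $f$ at the current point. For the systems considered here, this bounds the search in [5], including its proposed extension to more general dilated coordinates.

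### 5.2 The Critically Damped Systems

**Corollary 1.** Let $0<\mu<L<\infty$, $0\le b\le1/\sqrt\mu$, and $a=2\sqrt\mu-b\mu$.

1. If $b<1/\sqrt\mu$, then $k_N<k_*<2\sqrt\mu$ for every $N$. For SC-NAG, where $b=0$, we also have $k_0>\frac43\sqrt\mu$.
2. If $b=1/\sqrt\mu$, then $k_0=k_*=2\sqrt\mu$.

*Proof.* Here $r_1=r_2=\sqrt\mu$, so (C) is equivalent to $b<1/\sqrt\mu$. For $b=0$, we have $G(\frac23\sqrt\mu)=\frac29\mu>0$. For $b=1/\sqrt\mu$, we have $\chi_\lambda(s)=(s+\sqrt\mu)(s+\lambda/\sqrt\mu)$, so $k_{\mathrm Q}=2\sqrt\mu$. Apply Theorems 1 and 2. ∎

The endpoints of this family are the two systems to which [5] assigns the same exponent $\sqrt\mu$. They lie on opposite sides of the classification. Muehlebach and Jordan (2020) [19] obtained the exponent in assertion 2 for the variant that evaluates the gradient at $x+b\dot x$.

### 5.3 Continuous Dynamical System $\ddot x+a\dot x+\nabla f=0$

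Let $b=0$. For $a\ge2\sqrt\mu$, both $r_2-r_1$ and $r_2/r_1$ increase with $a$. Thus (C) holds exactly for $0<a<a_{\mathrm c}$, where $a_{\mathrm c}\in(2\sqrt\mu,\,3\sqrt{\mu/2})$ is determined by
$$(r_2-r_1)^2=(L-\mu)(2-r_2/r_1).$$

**Theorem 3 (The exact exponent is not semialgebraic).** Fix $0<\mu<L<\infty$ and $b=0$. Then $a\mapsto k_*(a)$ is not semialgebraic on any interval $(a_1,a_{\mathrm c})$ with $0<a_1<a_{\mathrm c}$.

*Proof.* The functions $\sigma_0(a)$ and $m(a):=\chi_\mu(-\sigma_0(a))>0$ are semialgebraic. At $a=a_{\mathrm c}$, the function $G_0$ is positive on $(0,r_1)$. By continuity, $m(a)\to0$ as $a\uparrow a_{\mathrm c}$.

Fix an integer $j\ge2$, take $a$ near $a_{\mathrm c}$, and put $\sigma=\sigma_0+m^j$. On $[\sigma_0,\sigma]$, we have $m/2\le m_\mu\le m$ and $d_\mu\ge r_2-r_1\ge c$. Hence $\sigma<\sigma_{\mathrm Q}$ and $G_0(\sigma)\le-cm^j$.

Choose $\omega^2=\sqrt{m_Lm_\mu}$, which has order $m^{1/2}$. Then (2.2) gives
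$$R+\frac{\omega J}\sigma=\omega^2G_0(\sigma)\le-cm^{j+1/2}.$$
The last term in (3.6) is at most $C\exp(-cm^{-1/4})$. So (3.6) holds when $a$ is sufficiently close to $a_{\mathrm c}$, and Proposition 2 yields
$$0<\sigma_*(a)-\sigma_0(a)\le m(a)^j.$$

Near an endpoint, a positive semialgebraic function is asymptotic to a constant times a rational power of the distance to that endpoint [20]. Applied to $m$, this shows that $\sigma_*-\sigma_0$ is positive but smaller than every power of $a_{\mathrm c}-a$. Therefore $\sigma_*-\sigma_0$ is not semialgebraic, and neither is $k_*=2\sigma_*$. ∎

By the Tarski–Seidenberg theorem [20], the optimal value of a fixed finite system of polynomial or semidefinite conditions is semialgebraic in its parameters. No such system, with data semialgebraic in $a$, can return $k_*(a)$ for all frictions.

## 6 Conclusion

Under (1.2), we have separated the limits of the dynamics from those of the search for Lyapunov functions. If quadratic objectives are the worst case, the usual ansatz reaches the exact exponent as a supremum. Otherwise, no ansatz with a bounded number of evaluation points does, whatever its form. Approaching the exponent within $\varepsilon$ then requires at least $c\varepsilon^{-1/\gamma}-1$ additional points. The functions (3.5) show that every positive accuracy can be reached.

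The result concerns exactness, and the gap can be small, as the proof of Theorem 3 shows. We have not determined its exact order in $N$. The proofs also do not cover negative $b$, the range $b>0$ with $a+b\mu<2\sqrt\mu$, or time-dependent coefficients.
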